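# Approximating Random Network Clusterings by Small Networks and Learning Them From Black Box Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Keeping each edge of an undirected network independently and taking connected components gives a probability distribution on clusterings. Often only $k$ vertices are of interest, and the rest matter only through the connections they carry. We show that a small network reproduces the distribution on these $k$ vertices, up to a slight rescaling of the edge probabilities. Let all probabilities be scaled by a common factor ranging over a fixed positive interval, and fix the rescaling tolerance. Then a network with $\exp(O(\log^2(k/\epsilon)))$ edges reproduces the resulting hierarchy of clusterings with probability $1-\epsilon$, however large the original network is.

Consequently, outside a small set of scale factors, quasi-polynomially many black box samples suffice to learn the distribution to any fixed accuracy in the misclassification transport distance. This learner is not computationally efficient. With hyperedges in place of edges, exponentially many samples are necessary. When every vertex is observed, we learn the distribution in total variation in polynomial time.

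## 1 Introduction

One of the simplest ways to cluster a network is to keep each edge with a probability that reflects its strength and report the connected components. DuBois, Golbeck, and Srinivasan [1] analyzed this method for social trust networks. They treat the random clustering as a black box and show that one sample approximates the best representative clustering within a constant factor in expectation. They then study experimentally how the samples change when a global parameter scales all of the probabilities.

Their guarantee holds for every distribution on clusterings, so it says nothing about what is inside the box. Is a clustering distribution that comes from a network any simpler than an arbitrary one? The question is sharpest when we observe $k$ users of a much larger network. An arbitrary distribution on their clusterings has exponentially many parameters. A network with unboundedly many hidden vertices has at least as many, and could in principle be just as hard to describe or learn.

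In this paper, we show that it is much simpler, provided we tolerate a small change in the global parameter. We give a sampling algorithm that replaces any undirected network with independent edges by a small one. For a fixed parameter range and tolerance, the new network has size quasi-polynomial in $k$. The two networks can be coupled so that, with high probability, all pairs of observed vertices join a common cluster at nearly the same parameter values in both. The guarantee thus concerns the joint distribution of the whole clustering. It needs no assumption on degrees, edge probabilities, or correlation decay.

The main obstacle is the presence of many unlikely edges, each of which might leave its own recognizable mark on the clustering. We rule this out because one edge can merge only two clusters. After a little noise is added, a clustering therefore reveals little about which unlikely edge was present. For hyperedges both this argument and the learning bound it leads to fail.

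In Section 3.1 we define the problem and analyze the construction. In Section 3.2 we remove the rescaling for most parameter values, at the price of misplacing a small fraction of the vertices. In Section 3.3 we turn to learning from black box samples, with and without hidden vertices. Finally, in Section 4 we give the consequences for trust inference.

## 2 Related Work

We first review work on random networks and graph compression, and then the sources of our techniques.

Connection probability was proposed as a measure of inferred trust in [2], and Ceccarello et al. [3] cluster uncertain graphs by the same measure. Guo and Jerrum [4] give a polynomial-time approximation scheme for the probability that a network is connected, and Feng, Fu, and Guo [5] treat the two-terminal problem. Parchas et al. [6] and Mercier, Scarpino, and Moore [7] reduce the number of edges of a random network. They keep every vertex and evaluate connectivity or spreading behavior experimentally. Gladkov and Zimin [8] show that independent edges cannot simulate certain hyperedges even with extra vertices.

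For deterministic graphs, reducing the number of vertices is the subject of mimicking networks and vertex sparsifiers [9, 10]. Andoni, Gupta, and Krauthgamer [11] study flow sparsifiers that are accurate up to a factor $1+\eta$ in the capacities, and our rescaling plays the same role. Kratsch and Wahlström [12] preserve all terminal cuts with size polynomial in the total terminal capacity. We know of no earlier subexponential size bound for the joint distribution of the terminal clustering in a general random network.

Our analysis has two parts. The first is in the spirit of privacy amplification by subsampling [13] and of strong data processing inequalities [14]. The second adapts the hypercontractive argument of Friedgut's junta theorem [15] to two correlated inputs, as in Dinur, Friedgut, and Regev [16] and Lifshitz [17]. Junta bounds deteriorate when probabilities are tiny, which is why the first part is needed.

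For learning we use Yatracos's minimum distance method [18]. Netrapalli and Sanghavi [19] learn networks from cascades with observed infection times, using a change of variables that makes the log-likelihood concave. We use the same variables when only clusters are observed. There concavity follows from the theory of Lorentzian polynomials [20].

## 3 The Algorithm

A single sample of the network merges clusters of observed vertices at most $k-1$ times. It is therefore natural to take many samples, record the edges that perform these merges, and keep only those edges random. Every other edge is frozen at its value in one further sample.

This alone fails. If two vertices are joined by a huge number of very unlikely edges, each sample uses a different one, and the recorded edges carry almost none of the probability. So we first round the unlikely edges, deleting most of them and strengthening the rest. We show that rounding barely changes the distribution of the clustering, and that freezing is safe afterwards.

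### 3.1 Definitions and Formal Analysis

We use the following setting.

- A *network* $G$ is a finite undirected multigraph with weights $w_e>0$ and a set $T$ of $k\ge2$ *terminals*. The other vertices are *hidden*.
- Each edge has an independent *arrival time* $\xi_e$, uniform on $[0,1/w_e]$. At *level* $s$ the edges with $\xi_e\le s$ are present, so $e$ is present with probability $\min(1,sw_e)$. This is the model of [1], whose parameter is $t=1/s$. Any given edge probabilities arise at level 1 by taking them as the weights.
- $Y_G(s)$ is the clustering of $T$ by connected components at level $s$. We write $X\preceq Y$ if every cluster of $X$ lies in a cluster of $Y$.
- A *window* is an interval of levels whose endpoints have ratio $R\ge2$. For terminals $u,v$, take the first level at which they are connected (possibly $\infty$) and move it to the nearest point of the window. Let $h_G(u,v)$ be the natural logarithm of the result.
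- Given a coupling of two networks $G,H$ with terminals $T$, a pair is *$\eta$-mismatched* if $|h_G(u,v)-h_H(u,v)|>\eta$.

All implied constants are absolute.

**Theorem 1.** *Fix a window of ratio $R$ and let $\eta,\gamma\in(0,1/2]$. For every network $G$ there is a network $H$ with the same terminals and at most*
$$\left(\frac{kR}{\eta\gamma}\right)^{O\left(\frac1\eta\log\frac1{\eta\gamma}\right)}$$
*edges, and a coupling in which the expected fraction of $\eta$-mismatched pairs is at most $\gamma$.*

*If every edge of $G$ has probability at least $p$ throughout the window, then $k\log k\cdot(\eta\gamma)^{-O(\frac1\eta\log\frac1{p\eta})}$ edges suffice.*

For fixed $R,\eta,\gamma$ the first bound is polynomial in $k$. To control all pairs at once, take $\gamma=\epsilon/k^2$ and extend the window by a factor $e$ at each end. With probability at least $1-\epsilon$ no pair is mismatched, which gives the following.

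**Corollary 2.** *Fix a window of ratio $R$ and let $\eta,\epsilon\in(0,1/2]$. For every $G$ there is a network $H$ with $\exp(O(\eta^{-1}\log^2\frac{kR}{\eta\epsilon}))$ edges and a coupling such that, with probability at least $1-\epsilon$,*
$$Y_G(e^{-\eta}s)\preceq Y_H(s)\preceq Y_G(e^{\eta}s)\quad\text{for all $s$ in the window.}\tag{1}$$

We now prove Theorem 1. Scale the weights so that the window ends at 1. Put
$$\delta=\eta/6,\qquad \ell=\lceil(\ln R)/\delta\rceil,\qquad s_i=e^{(i-\ell)\delta}\quad(0\le i\le\ell).$$
Enlarging the window can only increase $|h_G-h_H|$, so we may assume that it is $[s_0,1]$. Define
$$M=(\ell+1)\binom k2,\qquad \theta=\frac{\gamma}{12},\qquad K=\left\lceil\frac{4Mk\ln(M+1)}{\theta^3}\right\rceil,$$
$$\lambda=\frac{s_0}{K},\qquad c=\frac{\delta}{5\ln(1/\lambda)},\qquad N=\left\lceil\frac1{\lambda\delta}\Big(\frac4{\gamma\delta}\Big)^{1/c}\right\rceil .$$
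Since $M\ge(\ln 2)/\delta$, we have $\lambda\le\delta/2$. The algorithm has four steps.

1. *Round. Independently for each edge with $w_e<1/K$, give it weight $1/K$ with probability $Kw_e$ and delete it otherwise. Call the result $G'$.*
2. *Mark. Sample the arrival times of $G'$ independently $N$ times. In each sample, mark every edge that arrives by level 1 and joins two components that both contain terminals. Let $J$ be the set of marked edges.*
3. *Freeze. Take one more sample and fix the arrival time of every unmarked edge at its value there.*
4. *Compress. Replace the frozen edges by a small forest, as described below.*

The work is essentially $N+1$ runs of Kruskal's algorithm, and $|J|\le kN$.

We begin with rounding. Let $Z_G=(Y_G(s_0),\dots,Y_G(s_\ell))$.

**Lemma 3.** *Averaged over Step 1, the total variation distance between the distributions of $Z_G$ and $Z_{G'}$ is at most $\gamma/4$.*

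*Proof.* Let $W_e$ be the rounded weight of $e$, with $W_e=0$ if $e$ is deleted. Let $X_e$ be its arrival time in $G'$ if this is at most 1, and $\infty$ otherwise. The pairs $(W_e,X_e)$ are independent, and $Z=Z_{G'}$ is a function of $X$.

If $w_e<1/K$, then $X_e$ is finite with probability $E[W_e]=w_e$, and in that case it is uniform on $[0,1]$. So the unconditional distribution of $Z$ is exactly that of $Z_G$. We must show that conditioning on $W$ changes it little.

A *move* is specified by two terminals $u,v$ and an index $i$. It merges the clusters of $u$ and $v$ at all levels $s_j$ with $j\ge i$. There are $M$ moves. Every nested sequence of clusterings is obtained from singletons by fewer than $k$ moves, so there are at most $(M+1)^k$ such sequences.

Adding one edge, with any arrival time, changes $Z$ by at most one move. To see this, take the first $i$ at which the edge is present and both of its endpoints are connected to terminals without it, say to $u$ and $v$. Before level $s_i$ the edge has no effect. From $s_i$ on, it merges the clusters of $u$ and $v$. If there is no such $i$, or if $u=v$, nothing changes.

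Obtain $\tilde Z$ from $Z$ as follows: stop with probability $1-\theta$, and otherwise apply a uniformly random move and repeat. Then $\tilde Z=Z$ with probability at least $1-\theta$. If $z'$ is obtained from $z$ by a move, then considering the first step gives
$$\Pr[\tilde Z=y\mid Z=z']\le\Lambda\Pr[\tilde Z=y\mid Z=z],\qquad\Lambda=M/\theta.\tag{2}$$

Order the edges. Fix an edge $e$ with $w=w_e<1/K$ and condition on $X_{<e}$. Let $Q_1$ and $Q_0$ be the distributions of $\tilde Z$ given that $X_e$ is finite and infinite, respectively. Put
$$Q=(1-w)Q_0+wQ_1,\qquad S=\sum_{y:\,Q(y)>0}\frac{(Q_1(y)-Q_0(y))^2}{Q(y)}.$$
By (2) we have $Q_1\le\Lambda Q_0$, and hence $\max(Q_1,Q)\le\Lambda Q$.

Given $W_e$, the distribution of $\tilde Z$ is $Q+(W_e-w)(Q_1-Q_0)$. Relative entropy is at most $\chi^2$ divergence, so the mutual information satisfies
$$I(W_e;\tilde Z)\le \operatorname{Var}(W_e)\,S\le wS/K.$$
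On the other hand, $a\ln(a/b)-a+b\ge(a-b)^2/(2\max(a,b))$ and $Q_1-Q=(1-w)(Q_1-Q_0)$. Therefore
$$I(X_e;\tilde Z)\ge w\,\mathrm{KL}(Q_1\|Q)\ge\frac{w(1-w)^2S}{2\Lambda}\ge\frac{wS}{8\Lambda}.$$
Averaging over $X_{<e}$ gives
$$I(W_e;\tilde Z\mid X_{<e})\le\frac{8\Lambda}K\,I(X_e;\tilde Z\mid X_{<e}).\tag{3}$$
This also holds when $w_e\ge1/K$, since $W_e$ is then constant.

The variable $W_e$ is independent of $(W_{<e},X_{<e})$. Also, given $X_{<e}$, the vector $W_{<e}$ is independent of $(W_e,\tilde Z)$. Hence $I(W_e;\tilde Z\mid W_{<e})\le I(W_e;\tilde Z\mid X_{<e})$. Summing (3) and using the chain rule on both sides, we get
$$I(W;\tilde Z)\le\frac{8\Lambda}{K}I(X;\tilde Z)\le\frac{8\Lambda}{K}\,k\ln(M+1)\le2\theta^2 .$$
By the inequalities of Pinsker and Jensen, conditioning on $W$ changes the distribution of $\tilde Z$ by at most $\theta$ in expected total variation. For $Z$ the change is thus at most $3\theta=\gamma/4$. ∎

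For the freezing step we need a standard consequence of hypercontractivity. We use the following result of Diaconis and Saloff-Coste [21, Theorems 3.5 and A.2]. Suppose a bit takes its less likely value with probability $\mu$, and put $\alpha(\mu)=(1-2\mu)/\ln(1/\mu-1)$, with $\alpha(1/2)=1/2$. Then every function $f$ of the bit satisfies
$$(Ef)^2+e^{-\delta}\operatorname{Var}f\le\|f\|_r^2\qquad\text{for } r\ge1+e^{-2\alpha(\mu)\delta}.\tag{4}$$

**Lemma 4.** *Let $(x_g,y_g)$ be finitely many independent pairs of bits. Suppose that in each pair either the two bits are independent, or $\lambda\le\Pr[x_g=1]\le1-\lambda$ and their squared correlation is at most $e^{-\delta}$. Then for all sets $A,B$,*
$$\Pr[x\in A,\ y\in B]\le\Pr[x\in A]^{1/2+c}\,\Pr[y\in B]^{1/2}.$$

*Proof.* Put $z=\delta/\ln(1/\lambda)\le1$ and $r=1+e^{-z}$. The function $\alpha$ is increasing and $\alpha(\lambda)\ge1/(2\ln(1/\lambda))$, so (4) applies with this $r$.

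For a pair with correlation $\rho$,
$$\|E[f(x_g)\mid y_g]\|_2^2=(Ef)^2+\rho^2\operatorname{Var}f\le\|f\|_r^2 .$$
For an independent pair the same bound is immediate. Since $r\le2$, Minkowski's integral inequality extends it to the product, giving $\|E[f(x)\mid y]\|_2\le\|f\|_r$. Apply this to the indicator of $A$ and use Cauchy–Schwarz. Finally, $1/r=\frac12+\frac12\tanh\frac z2\ge\frac12+\frac z5=\frac12+c$. ∎

Now fix $G'$, and from here on write $w_e$ for its weights. They satisfy $s_0w_e\ge\lambda$. Let $\xi$ be a fresh vector of arrival times. Let $\xi'$ agree with $\xi$ on $J$ and be sampled independently elsewhere.

**Lemma 5.** *Fix two terminals, and let $h$ and $h'$ be their values of $h_{G'}$ under $\xi$ and $\xi'$. Averaged over Step 2, $\Pr[|h-h'|>4\delta]\le\gamma/2$.*

*Proof.* Let $F$ be the monotone Boolean function that says whether a set of edges connects the two terminals. Let $\pi_e(s)$ be the probability that $e$ is pivotal for $F$ at level $s$. Put
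$$b_e(s)=sw_e\,\pi_e(s)\,\mathbf 1[sw_e<1],\qquad\beta_e=\int_0^1b_e(s)\,\frac{ds}s .$$
Conditioning on $\xi_e$ shows that $\beta_e$ is the probability that the two terminals first become connected on the arrival of $e$, at a level at most 1. So $\sum_e\beta_e\le1$ and $\Pr[e\notin J]\le e^{-N\beta_e}$.

Fix $J$ and levels $s,s'$ in the window with $s'\ge e^\delta s$. Put $x_e=\mathbf 1[\xi_e\le s]$, $y_e=\mathbf 1[\xi'_e\le s']$, and
$$\Delta(s,s')=E[F(x)(1-F(y))].$$
If $\xi$ and $\xi'$ shared all coordinates, this would be zero by monotonicity. Starting from that coupling, make the coordinates outside $J$ independent one at a time.

Consider the step for $e$, and write $p_e=E[x_e]$ and $q_e=E[y_e]$. The expression $F(x)(1-F(y))$ is affine in each of $x_e$ and $y_e$. The coefficient of $x_ey_e$ is $-1$ if $e$ is pivotal in both $x$ and $y$, and 0 otherwise. The step keeps both marginals and changes $E[x_ey_e]$ from $p_e$ to $p_eq_e$. So it increases the expectation by
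$$p_e(1-q_e)\Pr[e\text{ is pivotal in both }x\text{ and }y].$$

Lemma 4 applies to every intermediate coupling. Indeed, a shared coordinate $g$ with $q_g=1$ has independent bits. If $q_g<1$, then $\lambda\le p_g\le e^{-\delta}\le1-\lambda$, and the squared correlation is
$$\frac{p_g(1-q_g)}{q_g(1-p_g)}\le \frac s{s'}\le e^{-\delta}.$$
Consequently
$$\Delta(s,s')\le\sum_{e\notin J,\ s'w_e<1}sw_e\,\pi_e(s)^{1/2+c}\pi_e(s')^{1/2}\le\lambda^{-c}\sum_{e\notin J}b_e(s)^{1/2+c}\,b_e(s')^{1/2},\tag{5}$$
where the last step uses $\lambda\le sw_e\le s'w_e$.

Suppose $h'>h+4\delta$, and take the least $i$ with $\ln s_i\ge h$. Then $i+3\le\ell$ and $\ln s_{i+3}<h'$. So $F(x)=1$ and $F(y)=0$ for all $s\in[s_i,s_{i+1}]$ and $s'\in[s_{i+2},s_{i+3}]$.

Let $\beta_{e,i}=\int_{s_i}^{s_{i+1}}b_e(s)\,ds/s$. Average (5) over these two intervals with respect to $ds/s$, apply Jensen's inequality, and sum over $i$. This gives
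$$\Pr[h'>h+4\delta\mid J]\le\lambda^{-c}\sum_{e\notin J}\sum_{i=0}^{\ell-3}\Big(\frac{\beta_{e,i}}\delta\Big)^{1/2+c}\Big(\frac{\beta_{e,i+2}}\delta\Big)^{1/2}\le\frac{(\lambda\delta)^{-c}}{\delta}\sum_{e\notin J}\beta_e^{1+c},$$
because $\beta_{e,i}\le\beta_e$ and $\sum_i\sqrt{\beta_{e,i}\beta_{e,i+2}}\le\beta_e$.

Since $\beta^ce^{-N\beta}\le N^{-c}$, the expectation over $J$ is at most $\delta^{-1}(N\lambda\delta)^{-c}\le\gamma/4$. The event $h>h'+4\delta$ has the same probability by symmetry. ∎

*Proof of Theorem 1.* It remains to describe Step 4. Let $B$ consist of the terminals and the endpoints of the marked edges, so $|B|\le3kN$.

Discard the frozen edges with time greater than 1, and take a minimum spanning forest of the others. Repeatedly delete vertices outside $B$ of degree at most one. Then suppress the vertices outside $B$ of degree two, giving each new edge the largest time on the path it replaces. At most $2|B|$ frozen edges remain, and at every level up to 1 they induce the same clustering of $B$ as before.

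Replace each remaining frozen edge, of time $z$, by a path of $L=\lceil\delta^{-1}\ln(8|B|/\gamma)\rceil$ ordinary edges of weight $1/z$. The last of them to arrive does so in $[e^{-\delta}z,z]$, except with probability $e^{-\delta L}$. So with probability at least $1-\gamma/4$, these replacements change no value of $h$ by more than $\delta$. Together with the marked edges, the paths form $H$.

Now compose three couplings.

- From $G$ to $G'$, maximize the probability that $Z_G=Z_{G'}$. Equality makes all values of $h$ agree within $\delta$, and Lemma 3 bounds the failure probability.
- From $G'$ to the frozen network, share the arrival times on $J$. By Lemma 5 a given pair agrees within $4\delta$, except with probability $\gamma/2$.
- From the frozen network to $H$, again share the arrival times on $J$.

The discrepancies total $6\delta=\eta$. Averaged over the algorithm's choices, each pair is mismatched with probability at most $\gamma/4+\gamma/2+\gamma/4=\gamma$. Hence some outcome $H$ has the required property.

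The network $H$ has $O(kNL)$ edges, and $\ln(1/\lambda)=O(\log\frac{kR}{\eta\gamma})$. This gives the first bound. For the second, skip Step 1 and take $\lambda=\min(p,\delta)/2$, with $c$ and $N$ defined from this $\lambda$. Lemmas 4 and 5 used only $\lambda\le\delta/2$ and $s_0w_e\ge\lambda$. ∎

### 3.2 Expected Clustering Distance

We next compare the two networks at the same level. Let $d(X,Y)$ be the least number of terminals misplaced under a one-to-one matching of the clusters of $X$ and $Y$, with empty clusters added as needed. This is the misclassification metric of Balcan, Blum, and Gupta [22], used in [1]. The other distance in [1] is at most $2d$.

For random clusterings, the *transport distance* $\mathcal W(X,Y)$ is the minimum of $E[d(X,Y)]/k$ over all couplings. We measure a set of levels by $\int ds/s$, so the window has measure $\ln R$.

**Theorem 6.** *Fix a window of ratio $R$ and let $\epsilon\in(0,1/2]$. For every $G$ there is a network $H$ with $\exp(O(\epsilon^{-2}\log^3(kR/\epsilon)))$ edges such that $\mathcal W(Y_G(s),Y_H(s))\le\epsilon$ for all $s$ in the window outside a set of measure at most $\epsilon$.*

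*Proof.* Let $\Phi(X)=\sum_{C\in X}|C|\log_2|C|$, which lies in $[0,k\log_2k]$. If $X\preceq Y$, match each cluster of $Y$ to the largest cluster of $X$ inside it. The cluster of every misplaced terminal at least doubles, so $d(X,Y)\le\Phi(Y)-\Phi(X)$.

Apply Corollary 2 with $\eta=\epsilon^2/(8\log_2k)$ and failure probability $\epsilon^2/(2\ln R)$. When (1) holds, both $Y_G(s)$ and $Y_H(s)$ lie between $Y_G(e^{-\eta}s)$ and $Y_G(e^\eta s)$. Therefore
$$d(Y_G(s),Y_H(s))\le2\big[\Phi(Y_G(e^\eta s))-\Phi(Y_G(e^{-\eta}s))\big].$$
The function $\Phi(Y_G(s))$ is nondecreasing, so the bracket has integral at most $2\eta k\log_2k$ with respect to $ds/s$. Adding the failure event, the integral of $\mathcal W(Y_G(s),Y_H(s))$ over the window is at most $4\eta\log_2k+\epsilon^2/2=\epsilon^2$. Markov's inequality finishes the proof. ∎

Suppose we instead measure the fraction of pairs on which two clusterings disagree. Its integral over the window is the average of $|h_G-h_H|$ over pairs. In Theorem 1 this has expectation at most $\eta+\gamma\ln R$. So for this distance, and fixed $R$ and $\epsilon$, the conclusion of Theorem 6 holds with size polynomial in $k$.

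### 3.3 Multiple Samples

So far we have assumed that $G$ is known. Suppose now that we only have a black box returning independent copies of $Y_G(s)$ for one level $s$. We see no edges and no hidden vertices.

**Theorem 7.** *There is a procedure that, given $k,R$ and $\epsilon\in(0,1/2]$, draws $\exp(O(\epsilon^{-2}\log^3(kR/\epsilon)))$ samples and outputs a graph with edge probabilities. For every $G$ and every window of ratio $R$, the following holds for all $s$ in the window outside a set of measure at most $\epsilon$. With probability at least $1-\epsilon$, the random terminal clustering of the output is within transport distance $8\epsilon$ of $Y_G(s)$.*

The exceptional set depends on $G$, and the procedure is not claimed to be efficient.

*Proof.* Let $m$ be the size bound in Theorem 6. Let $\mathcal H$ be the set of terminal clustering distributions of graphs with at most $m$ edges whose probabilities are multiples of $1/\lceil m/\epsilon\rceil$. Then $\ln|\mathcal H|=O(m\log((m+k)/\epsilon))$.

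Let $P$ be the distribution of $Y_G(s)$ at a level that is not exceptional in Theorem 6. Rounding the probabilities of $H$ costs at most $\epsilon$ in total variation. So some $Q^*\in\mathcal H$ has $\mathcal W(P,Q^*)\le2\epsilon$.

By Kantorovich duality, each pair $Q,Q'\in\mathcal H$ has a test function $\phi$ with $E_Q\phi-E_{Q'}\phi=\mathcal W(Q,Q')$. It takes values in $[0,1]$ and is 1-Lipschitz for $d/k$. By Hoeffding's inequality, $O(\epsilon^{-2}\log(|\mathcal H|/\epsilon))$ samples estimate $E_P\phi$ within $\epsilon$ for all these tests, with probability at least $1-\epsilon$.

Output the $Q\in\mathcal H$ whose largest deviation from the estimates is least. For $Q^*$ this deviation is at most $3\epsilon$, so the same is true of $Q$. The test for the pair $Q,Q^*$ gives $\mathcal W(Q,Q^*)\le6\epsilon$, and hence $\mathcal W(Q,P)\le8\epsilon$. ∎

No such theorem holds for a general black box. It already fails when the independent links may join more than two vertices.

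**Proposition 8.** *For large $k$ there is a distribution on weighted hypergraphs on $T$ with the following property. At every level $s\in[1/2,1]$, any procedure using at most $e^{k/4}/10$ samples has expected error at least $1/40$ in transport distance, whatever kind of distribution it outputs.*

*Proof.* Take $m=\lceil e^{k/4}\rceil$ independent uniform subsets $S_1,\dots,S_m$ of $T$ as hyperedges, each of weight $1/m$. Let $X_a$ consist of the cluster $S_a$ and singletons. Exactly one hyperedge is present with probability $s(1-s/m)^{m-1}\ge se^{-s}>0.3$.

Call $a$ *unseen* if its hyperedge is present in no sample. In expectation at least $0.9m$ indices are unseen. Given the samples and the set of unseen indices, the unseen sets $S_a$ remain uniform and are independent of the output $Q$.

Fix a clustering $X$. If $d(X,X_a)\le k/10$, then $S_a$ differs in at most $k/10$ elements from a cluster of $X$ or from the empty set. By Hoeffding's inequality this has probability at most $(k+1)e^{-0.32k}$.

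Now consider the 1-Lipschitz function
$$\phi(X)=\max\Big(0,\ \frac1{10}-\min_{a\text{ unseen}}\frac{d(X,X_a)}k\Big).$$
Averaged over the hypergraph and the samples, its mean under the true distribution is at least $0.3\cdot0.9/10=0.027$. Its mean under $Q$ is at most $m(k+1)e^{-0.32k}=o(1)$. The difference is a lower bound on the expected transport distance. ∎

When there are no hidden vertices we can do much better. No levels are exceptional, the error is in total variation, and the algorithm is efficient.

**Theorem 9.** *Suppose that all $k$ vertices are terminals, the edges are independent with arbitrary unknown probabilities, and $\epsilon\in(0,1/2]$. From $O(k^2\epsilon^{-2}\log(k/\epsilon))$ sampled clusterings, a randomized algorithm running in time polynomial in $k/\epsilon$ outputs edge probabilities. With probability at least $1-\epsilon$, their clustering distribution is within total variation distance $\epsilon$ of the true one.*

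*Proof.* Merge parallel edges, and write the probability of each of the $m=\binom k2$ pairs as $1-e^{-x_e}$. Equivalently, pair $e$ receives a Poisson number of edges with mean $x_e$. The probability of a clustering $X$ is then
$$P_x(X)=e^{-\sum_ex_e}\prod_{C\in X}g_C(x),\qquad g_C(x)=\sum_\nu\frac{x^\nu}{\nu!}.$$
Here $\nu$ ranges over the nonnegative integer vectors, indexed by pairs inside $C$, whose support connects $C$.

We claim that $g_C$ is log-concave on the positive orthant. We use two facts about M-convex sets, which are the sets of integer points of integral base polytopes.

- A Minkowski sum of M-convex sets is M-convex [23].
- If $\mathcal M$ is an M-convex set of nonnegative vectors, then $\sum_{\nu\in\mathcal M}x^\nu/\nu!$ is log-concave on the positive orthant [20, Theorems 3.10 and 2.30].

For $D\ge|C|$, consider the vectors $(\nu_0,\nu)$ with $\nu$ as above, $\nu_0\ge0$, and $\nu_0+|\nu|=D$. They form the Minkowski sum of two M-convex sets: the indicators of spanning trees on $C$, and all nonnegative integer vectors of sum $D-|C|+1$. So their generating polynomial is log-concave. Set its extra variable $x_0$ equal to $D$ and divide by $D^D/D!$. This shows that
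$$\sum_{|\nu|\le D}\frac{x^\nu}{\nu!}\cdot\frac{D!}{(D-|\nu|)!\,D^{|\nu|}}$$
is log-concave. It tends to $g_C$ as $D\to\infty$ by dominated convergence, proving the claim. Hence the log-likelihood $\mathcal L(x)=\sum_{j=1}^n\ln P_x(Y_j)$ of $n$ samples is concave.

Put $a=\epsilon/(4mn)$ and restrict $x$ to the box $[a,\ln(1/a)]^m$. Moving the true parameter to the nearest point $x^*$ of the box changes each edge probability by at most $a$. This changes the joint distribution of all the samples by at most $\epsilon/4$. At a cost of $\epsilon/4$ in both error and failure probability, we may therefore assume that the samples come from $P_{x^*}$.

The quantity $P_x(X)$ is a sum of products of factors $e^{-x_e}$ and $1-e^{-x_e}$. On the box, the first and second partial derivatives of $\ln P_x(X)$ are thus at most $1/a$ and $2/a^2$ in absolute value.

It is also a known factor times the product of the probabilities that each cluster of $X$ is connected. Guo and Jerrum's algorithm [4] approximates each of these within a factor $1\pm\sigma$, with high probability, in time polynomial in $k$, $1/a$, and $1/\sigma$. So finite differences give the gradient of $\mathcal L$ to any inverse polynomial accuracy. Projected gradient ascent then finds, in polynomial time and with failure probability at most $\epsilon/4$, a point $\hat x$ with $\mathcal L(\hat x)\ge\mathcal L(x^*)-1$. We output $\hat x$.

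For the analysis, cover the box by a grid of spacing $a/(mn)$. It has $\exp(O(m\log(mn/\epsilon)))$ points. Moving $\hat x$ to the nearest grid point changes $\mathcal L$ by at most 1 and the clustering distribution by at most $\epsilon/4$.

If a grid point $x$ has $P_x$ at total variation distance more than $\epsilon/2$ from $P_{x^*}$, then
$$E\sqrt{P_x(Y_1)/P_{x^*}(Y_1)}\le\sqrt{1-\epsilon^2/4}\le e^{-\epsilon^2/8}.$$
By Markov's inequality, $\mathcal L(x)\ge\mathcal L(x^*)-2$ has probability at most $e^{1-n\epsilon^2/8}$. For a suitable $n=O(m\epsilon^{-2}\log(k/\epsilon))$, a union bound excludes all such points except with probability $\epsilon/4$. The total error is then at most $\epsilon/4+\epsilon/2+\epsilon/4$. ∎

## 4 Trust Inference Application

In the model of [2], the inferred trust between two users is the probability that they share a cluster. Applications also ask about groups. Is a committee connected? Is every buyer connected to some trusted reviewer? Does some cluster contain most of the users? Each of these is an *increasing* property, meaning that it is preserved when clusters merge. One small network handles all such properties at once.

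**Corollary 10.** *Let $H$ be the network of Corollary 2. For every level $s$ in the window and every increasing property $\mathcal A$ of clusterings of $T$,*
$$\Pr[Y_G(e^{-\eta}s)\in\mathcal A]-\epsilon\ \le\ \Pr[Y_H(s)\in\mathcal A]\ \le\ \Pr[Y_G(e^{\eta}s)\in\mathcal A]+\epsilon .$$
*The same holds after any other network is attached to both $G$ and $H$ along $T$, with its vertices added to the terminals.*

*Proof.* The first statement follows from (1). For the second, give the attached network the same arrival times in both cases. The clustering of the enlarged terminal set is monotone in both the level and the clustering of $T$, so (1) is preserved. ∎

Apart from the additive $\epsilon$, the error is thus no greater than the effect of multiplying every trust rating by $e^{\pm\eta}$. The experiments in [1] use ratings between 1 and 10 and values $t\le50$, so every edge has probability at least $1/50$. For such data the second bound in Theorem 1 applies, and for fixed $\eta$ the size of $H$ is polynomial in $k/\epsilon$. Our constants are large, and we make no claim about practical sizes.

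## 5 Conclusion

We have shown that hidden vertices add only limited complexity to the random clustering of an undirected network. Over a fixed range of scales, and up to a fixed small rescaling, a network of quasi-polynomial size reproduces the whole hierarchy of clusterings on $k$ vertices. At most scales this makes the distribution learnable in transport distance from quasi-polynomially many samples, while hypergraphs need exponentially many. Without hidden vertices, the distribution is learnable in total variation in polynomial time.

Our size bound is exponential in $1/\eta$, so it does not give a subexponential-size network that matches an arbitrary network at one prescribed level in total variation. Whether such a network always exists remains open. So do a polynomial bound in Corollary 2 for fixed $\eta$ and arbitrary probabilities, and an efficient learner in the presence of hidden vertices.
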